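\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Tk}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\gd}{\mathsf{d}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{The Wasserstein Distance between Policies:\\ \large Collapse, an Exact Formula and the Small-Noise Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

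\begin{document}
\maketitle

\begin{abstract}
The Wasserstein policy gradient comes from a Riemannian metric that integrates Otto's metric on action distributions against the occupancy measure of the policy. We compute the geodesic distance of this metric on compact state and action spaces. For the average cost, it is identically zero in every smooth deterministic environment in which the action has an effect, and more generally as soon as one actuated observable is free of noise. For a discount factor $\gamma$, under the same hypothesis, it equals $\sqrt{1-\gamma}$ times the quadratic mean of the statewise Wasserstein distance under the initial law, whatever the dynamics. For a fully actuated system on the $n$-torus with bounded noise of size $\sigma\to0$, the distance between any two distinct policies is asymptotic to $\kappa_n(\sqrt m+\sqrt{m'})\,\sigma^{1+n/2}$, where $m,m'$ are the minima of their stationary densities and $\kappa_n$ is explicit. For Gaussian noise the exact order is $(\sigma^2\log(1/\sigma))^{(n+2)/4}$. It follows that, for every non-trivial cost, the modulus of geodesic convexity tends to $-\infty$ as the noise vanishes.
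\end{abstract}

\section{Introduction}

A Riemannian metric on policies has two uses. It selects a direction of steepest descent, and it says how far apart two policies are. Dus \cite{dus} recently studied the metric
\begin{equation}\label{eq:metric}
\|v\|_\pi^2=\int_\Ss\int_\Aa |v(s,a)|^2\,\pi(s,\mathrm da)\,\mu_\pi(\mathrm ds),
\end{equation}
in which $v$ transports the actions and $\mu_\pi$ is the stationary law of the policy $\pi$. That paper identifies the gradient of the average cost as $\nabla_aQ^\pi$, derives the geodesic equations and the Hessian by formal calculus, and asks in which regimes the cost is geodesically convex. It starts from the question of how to measure the distance between policies, but the distance generated by \eqref{eq:metric} is left undetermined. Minimizing geodesics, proximal steps and the metric theory of gradient flows all depend on this distance. We determine it here.

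\paragraph{Occupancy-Weighted Geometries in RL.}
Weighting a statewise metric by the visitation frequencies of the current policy goes back to Kakade's natural gradient \cite{kakade}, and it underlies trust region methods \cite{trpo}. M\"uller and Mont\'ufar \cite{mm} analyze these geometries for finite state and action spaces. There the policies form a finite-dimensional manifold, so a positive definite metric automatically gives a true distance.

\paragraph{Wasserstein Gradient Flows of Policies.}
Transporting the actions along $\nabla_aQ^\pi$ is the basis of the algorithms in \cite{zhang,pfau}, which draw on the calculus of \cite{otto,ags}. Convergence of the entropy-regularized discounted flow is studied in \cite{siska,zhu}. Those results concern the evolution equation. They make no use of the geodesic distance, and our results do not conflict with them.

\paragraph{Degenerate Distances.}
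In infinite dimensions a positive definite metric may generate a distance that vanishes. This is known for groups of diffeomorphisms and spaces of shapes \cite{ep,michor,jm,bhp}, where short paths are made of cheap, localized deformations. Liu, Pego and Slep\v{c}ev \cite{lps} found a milder degeneracy: the distance between incompressible shapes reduces to the Wasserstein distance and is typically not attained. Our discounted formula is of this second kind. The closest precedent for our Lemma \ref{lem:targets} is in the work of Aougab, Clay and Rieck \cite{acr} on thermodynamic metrics for finite graphs. They obtain paths of zero length in the completion by modifying a component of a subgraph that does not carry the entropy. To our knowledge, no result of either kind was known for \eqref{eq:metric}.

\paragraph{Positioning and Contributions.}
Write $\gd$ for the geodesic distance. All our curves consist of smooth, strictly positive policies, so the phenomena below are not caused by rough objects or by non-unique stationary laws.
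\begin{enumerate}
\item \textbf{Collapse (Theorem \ref{th:collapse}).} If some observable of the next state depends on the action and not on the noise, then $\gd\equiv0$. This covers smooth deterministic systems, including underactuated ones. If the noise masks the action completely, there is no collapse (Proposition \ref{prop:converse}).

\item \textbf{Exact Formula under Discounting (Theorem \ref{th:discount}).} Replace $\mu_\pi$ by the discounted occupancy measure with initial law $\nu$. Under the same hypothesis,
\[
\gd(\pi,\pi')^2=(1-\gamma)\int_\Ss W_2^2(\pi(s),\pi'(s))\,\nu(\mathrm ds).
\]
The metric depends on the dynamics, but the distance does not.

\item \textbf{Sharp Small-Noise Limit (Theorem \ref{th:noise}).} Consider $s'=f(s)+a+\sigma\xi$ on $\T^n$, with noise $\xi$ filling the unit ball. For any two distinct policies,
\[
\lim_{\sigma\to0}\frac{\gd_\sigma(\pi,\pi')}{\sigma^{1+n/2}}
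=\Big(\frac{2^{n+3}\omega_n}{(n+1)(n+2)}\Big)^{1/2}\Big(\sqrt{m(\pi)}+\sqrt{m(\pi')}\Big).
\]
Here $\omega_n$ is the volume of the unit ball and $m(\pi)$ is the minimum of the noiseless stationary density. The limit is the distance of a star, in which each policy sits on its own branch. It does not depend on how much the two policies differ. For Gaussian noise we find the exact order, but not the constant.

\item \textbf{Consequences for Optimization (Section \ref{sec:conseq}).} Under collapse no non-trivial geodesic is minimizing, and no other Riemannian metric produces the same gradient flows. In the setting of item 3, every non-trivial cost has a modulus of geodesic convexity at most $-c\,\sigma^{-n-2}$.
\end{enumerate}

The mechanism is that a policy can be rewritten for free on states that it does not visit. One clears a small set of states, installs a trap there, lets the stationary law drain into the trap, and then rewrites the policy everywhere else. The lower bound in item 3 shows that no strategy does better. These results concern the full policy space. They say nothing against the pullback metric on a fixed finite-dimensional family.

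Section \ref{sec:setting} defines the distance and states our hypothesis on the noise. Section \ref{sec:collapse} proves the collapse, Section \ref{sec:discount} treats discounting, and Section \ref{sec:noise} contains the small-noise analysis. Section \ref{sec:conseq} returns to gradient flows and convexity.

\section{Controlled Dynamics and Curves of Policies}\label{sec:setting}

\subsection{States, Actions and Policies}

The \textbf{state space} $\Ss$ is a compact subset of $\R^{d_s}$, for instance an embedded torus. A function on $\Ss$ is called smooth if it is the restriction of a smooth function. The \textbf{action space} $\Aa$ is either a compact convex subset of $\R^{d_a}$ with non-empty interior, or the flat torus $\T^{d_a}=\R^{d_a}/\mathbb Z^{d_a}$. We write $\mathrm da$ for the normalized Lebesgue measure and $|E|$ for the measure of a set. On a torus, $|x-y|$ is the flat distance. The transition kernel $\Tk(s,a,\cdot)$ is weakly continuous in $(s,a)$.

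\begin{definition}[Policies]
Let $\Pi_0$ be the set of smooth functions $\pi:\Ss\times\Aa\to[0,\infty)$ with $\int\pi(s,a)\dd a=1$ for all $s$. Let $\Pi\subset\Pi_0$ consist of the strictly positive ones. We identify $\pi(s)=\pi(s,\cdot)$ with a probability measure and set $P^\pi(s,\cdot)=\int\Tk(s,a,\cdot)\,\pi(s,\mathrm da)$.
\end{definition}

\begin{definition}[Occupancy Measure]
In the \textbf{stationary case}, denoted $\gamma=1$, we assume as in \cite{dus} that each $\pi\in\Pi$ has a unique invariant probability $\mu_\pi$. In the \textbf{discounted case} $\gamma\in(0,1)$, we fix an arbitrary initial law $\nu$ and set
\[
\mu_\pi=(1-\gamma)\sum_{j\ge0}\gamma^j\,\nu(P^\pi)^j .
\]
For a continuous cost $c$, the objective is $J(\pi)=\iint c(s,a)\,\pi(s,\mathrm da)\,\mu_\pi(\mathrm ds)$.
\end{definition}

In both cases $\mu_\pi$ is weakly continuous under uniform convergence in $\Pi$. For $\gamma=1$ this holds because weak limit points of invariant laws are invariant.

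\subsection{The Geodesic Distance}

For a positive density $p$ on $\Aa$ and a function $u$ of mean zero, Otto's norm is
\begin{equation}\label{eq:otto}
\|u\|_p^2=\sup_{\varphi\in C^1(\Aa)}\Big\{2\int\varphi u\dd a-\int|\nabla\varphi|^2p\dd a\Big\}.
\end{equation}
It equals $\int|v|^2p\dd a$, where $v$ is the gradient field solving $u+\operatorname{div}(pv)=0$ with zero flux at the boundary. We use two consequences of \eqref{eq:otto}. First, if $C_P$ is the Poincar\'e constant of $\Aa$, then
\begin{equation}\label{eq:poincare}
\|u\|_p\le C_P\,\|u\|_{L^2}\,(\min p)^{-1/2}.
\end{equation}
Second, let $X_t$ be a random $C^1$ curve in $\Aa$ with bounded velocity, and let $\beta\in(0,1)$ be constant. If $p_t=(1-\beta)\Law(X_t)+\beta\,\mathrm da$ is a smooth curve of densities, then
\begin{equation}\label{eq:lagr}
\|\partial_tp_t\|_{p_t}^2\le\E|\dot X_t|^2,
\end{equation}
because $2\nabla\varphi\cdot\dot X_t-|\nabla\varphi|^2\le|\dot X_t|^2$.

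\begin{definition}[Length and Distance]
A \textbf{curve} is a family $(\pi_t)_{t\in[0,1]}$ in $\Pi$ that is a concatenation of finitely many pieces, each smooth in $(t,s,a)$. Its length for the metric \eqref{eq:metric} is
\[
L=\int_0^1\Big(\int_\Ss\|\partial_t\pi_t(s)\|_{\pi_t(s)}^2\,\mu_{\pi_t}(\mathrm ds)\Big)^{1/2}\dd t .
\]
The \textbf{geodesic distance} $\gd(\pi,\pi')$ is the infimum of the lengths of curves from $\pi$ to $\pi'$.
\end{definition}

The function $\gd$ is symmetric and satisfies the triangle inequality. We call $\|\partial_t\pi_t(s)\|_{\pi_t(s)}$ the speed at the state $s$. For a finite measure $\eta$ on $\Ss$, we also use the fibered Wasserstein distance (see \cite{pp}) and its uniform version:
\[
\W_\eta(\pi,\pi')^2=\int W_2^2(\pi(s),\pi'(s))\,\eta(\mathrm ds),\qquad
\W_{\sup}(\pi,\pi')=\sup_sW_2(\pi(s),\pi'(s)).
\]
For $\pi\in\Pi_0$ and a smooth function $\beta:\Ss\to(0,1]$, let $\pi^{[\beta]}=(1-\beta)\pi+\beta\in\Pi$. This policy explores uniformly with probability $\beta(s)$.

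\begin{lemma}[Elementary Bounds]\label{lem:elem}
\begin{enumerate}
\item[(i)] If $\mu_{\pi_t}\ge\eta$ for all $t$, then $L\ge\W_\eta(\pi_0,\pi_1)$.
\item[(ii)] If $\pi\in\Pi_0$, $\pi\le M$ and $\beta_0,\beta_1\le b$, then $\gd(\pi^{[\beta_0]},\pi^{[\beta_1]})\le2C_PM\sqrt b$.
\item[(iii)] For $\pi,\pi'\in\Pi$, we have $\gd(\pi,\pi')\le2C_P(\min\pi)^{-1/2}\sup_s\|\pi(s)-\pi'(s)\|_{L^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Benamou--Brenier inequality \cite{bb,ags} gives $W_2(\pi_0(s),\pi_1(s))\le\int_0^1\|\partial_t\pi_t(s)\|_{\pi_t(s)}\dd t$. Take the norm in $L^2(\eta)$ and apply Minkowski's inequality.

(ii) Let $\sqrt{\beta_t}=(1-t)\sqrt{\beta_0}+t\sqrt{\beta_1}$, so that $|\partial_t\beta_t|\le2\sqrt{b\beta_t}$. We have $|1-\pi|\le M$ and $\pi^{[\beta_t]}\ge\beta_t$. By \eqref{eq:poincare}, the speed of $\pi^{[\beta_t]}$ is at most $2C_PM\sqrt b$ at every state.

(iii) As in \cite{peyre}, use the segment $(1-t)\pi+t\pi'$. It is bounded below by $(1-t)\min\pi$. Apply \eqref{eq:poincare} and $\int_0^1(1-t)^{-1/2}\dd t=2$.
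\end{proof}

By (ii), the limit of $\gd(\pi^{[\beta]},\pi'^{[\beta]})$ as $\sup\beta\to0$ exists for all $\pi,\pi'\in\Pi_0$. By (iii) it equals $\gd(\pi,\pi')$ on $\Pi$, and we denote it by $\gd(\pi,\pi')$ in general. The triangle inequality passes to the limit. So do (ii) with $\beta_0=0$ and (iii) with $\pi'\in\Pi_0$. This extension is only a shorthand: all curves remain in $\Pi$.

\subsection{Noiseless Actuated Observables}

\begin{definition}[Hypothesis (N)]
The environment satisfies \textbf{(N)} if there are smooth functions $h:\Ss\to\R$ and $g:\Ss\times\Aa\to\R$ such that:
\begin{enumerate}
\item for every $(s,a)$, we have $h(s')=g(s,a)$ for $\Tk(s,a,\cdot)$-almost every $s'$;
\item for every $s$, we have $\nabla_ag(s,a)\ne0$ for almost every $a$.
\end{enumerate}
\end{definition}

In a mechanical system, $h$ may be the velocity of one actuated joint. The other coordinates may be noisy or unactuated. In the deterministic case a suitable $h$ always exists.

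\begin{lemma}[Deterministic Environments]\label{lem:det}
Let $\Tk(s,a,\cdot)=\delta_{f(s,a)}$ with $f$ smooth. Assume that for every $s$ the matrix $\partial_af(s,a)$ is non-zero for almost every $a$. Then (N) holds.
\end{lemma}

\begin{proof}
Extend $f$ smoothly to an open neighborhood $\Omega$ of $\Ss\times\Aa$. Let $k=d_s+d_a+1$ and let $\mathcal H$ be the space of polynomials of degree at most $k$ on $\R^{d_s}$. At a point of $\Omega_i=\{\partial_{a_i}f\neq0\}$, the linear map
\[
\mathcal H\ni h\longmapsto\big(\partial_{a_i}^j(h\circ f)(s,a)\big)_{1\le j\le k}\in\R^k
\]
is onto. Indeed, the first $k$ powers of $x\mapsto\langle x-f(s,a),\partial_{a_i}f(s,a)\rangle$ give an invertible triangular matrix. The zero set of this map in $\Omega_i\times\mathcal H$ is therefore a submanifold of dimension $\dim\mathcal H-1$, and its projection to $\mathcal H$ is negligible.

Choose $h$ outside these projections and put $g=h\circ f$. Wherever $\partial_af\ne0$, some $a$-derivative of $g$ of positive order is non-zero. On the other hand, the gradient of a $C^1$ function vanishes almost everywhere on each of its level sets. By iteration, all derivatives of $g(s,\cdot)$ of positive order vanish almost everywhere on its critical set. Hence this set is negligible.
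\end{proof}

The clipped dynamics simulated in \cite{dus} are not smooth and fall outside this lemma.

We will use the following fact twice. If $F\ge0$ is continuous on $\Ss\times\Aa$ and $F(s,\cdot)>0$ almost everywhere for every $s$, then
\begin{equation}\label{eq:dini}
\sup_s\big|\{a:F(s,a)\le\eta\}\big|\longrightarrow0\qquad(\eta\to0).
\end{equation}
This is Dini's theorem, since these measures are upper semicontinuous in $s$ and decrease to zero.

\section{Collapse of the Stationary Geometry}\label{sec:collapse}

In this section $\gamma=1$.

\subsection{Policies with Disjoint Targets}

Two policies that drive the system into disjoint regions behave as differently as possible. The next lemma shows that they are at distance zero.

\begin{lemma}[Disjoint Targets]\label{lem:targets}
Let $\pi_1,\pi_2\in\Pi_0$ be bounded by $M$, let $C_1,C_2\subset\Ss$ be disjoint closed sets, and let $0\le\eps\le1/(2M)$. Assume that $P^{\pi_i}(s,C_i)\ge1-\eps$ for all $s\in\Ss$ and $i=1,2$. Then
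\[
\gd(\pi_1,\pi_2)\le12\,C_PM\,(2M\eps)^{1/6}.
\]
\end{lemma}

\begin{proof}
It suffices to treat $\eps>0$. Note that $M\ge1$, and put $b=(2M\eps)^{1/3}\in[\eps,1]$. Using a smooth cutoff in $s$, take a convex combination $\pi\in\Pi_0$ of $\pi_1$ and $\pi_2$ that equals $\pi_i$ near $C_i$. By symmetry it is enough to prove $\gd(\pi_1,\pi)\le6C_PM\sqrt b$.

\textbf{Step 1: The curve.} The closure of $D=\{s:\pi(s)\ne\pi_1(s)\}$ does not meet $C_1$. Choose a smooth $\beta:\Ss\to[\eps,b]$ equal to $\eps$ on $C_1$ and to $b$ on $D$. Consider the curve
\[
\tilde\pi_t=\big((1-t)\pi_1+t\pi\big)^{[\beta]}.
\]
Its speed is zero outside $D$. By \eqref{eq:poincare}, its speed on $D$ is at most $C_PM/\sqrt b$.

\textbf{Step 2: Balance of fluxes.} Let $P$ and $\mu$ be the kernel and the invariant law of $\tilde\pi_t$. From a state in $C_1$, the chain leaves $C_1$ with probability at most $2\eps$. For every $s$ we have
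\[
\tfrac12\le P^{\pi_1}(s,C_1)\le M\int\Tk(s,a,C_1)\dd a .
\]
So from a state in $D$, the chain enters $C_1$ with probability at least $b/(2M)$. Invariance gives
\[
\frac{b}{2M}\,\mu(D)\le\int_{C_1^c}P(s,C_1)\,\mu(\mathrm ds)=\int_{C_1}P(s,C_1^c)\,\mu(\mathrm ds)\le2\eps,
\]
that is, $\mu(D)\le2b^2$.

\textbf{Conclusion.} The curve has length at most $\sqrt2\,C_PM\sqrt b$. By Lemma \ref{lem:elem}(ii), its endpoints are within $2C_PM\sqrt b$ of $\pi_1$ and of $\pi$ respectively.
\end{proof}

\subsection{Vanishing of the Distance}

\begin{theorem}[Collapse]\label{th:collapse}
Assume (N) and $\gamma=1$. Then $\gd(\pi,\pi')=0$ for all $\pi,\pi'\in\Pi$.
\end{theorem}

\begin{proof}
We construct a set of states that is cheap to avoid and in which the system can also be held.

\textbf{Step 1: A thin set.} The oscillation of $g(s,\cdot)$ is positive and continuous in $s$, so it is at least some $\delta>0$. Put $Z=\delta\mathbb Z$. For every $s$ the interval $g(s,\Aa)$ meets $Z$. The level sets of $g(s,\cdot)$ are negligible by (N), so \eqref{eq:dini} gives
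\[
\omega(\eta):=\sup_s\big|\{a:\dist(g(s,a),Z)\le\eta\}\big|\longrightarrow0\qquad(\eta\to0).
\]
For small $\eta>0$, define the disjoint closed sets
\[
C_1=\{s:\dist(h(s),Z)\le2\eta\},\qquad C_2=\{s:\dist(h(s),Z)\ge3\eta\}.
\]

\textbf{Step 2: Holding the system in $C_1$.} Let $\varphi\ge0$ be smooth, positive on $Z$, and zero where $\dist(\cdot,Z)\ge\eta$. Then $\int\varphi(g(s,a))\dd a>0$ for every $s$. The policy $\pi^\circ=\varphi(g)/\int\varphi(g)\dd a$ belongs to $\Pi_0$ and sends every state into $C_1$ almost surely.

\textbf{Step 3: Avoiding $C_1$.} Let $\psi:\R\to[0,1]$ be smooth, equal to $0$ where $\dist(\cdot,Z)\le4\eta$ and to $1$ where $\dist(\cdot,Z)\ge5\eta$. Put
\[
\hat\pi=\frac{\pi\,\psi(g)}{\int\pi\,\psi(g)\dd a}.
\]
The denominator is at least $1-\omega(5\eta)\max\pi$, and $\|1-\psi(g(s,\cdot))\|_{L^2}^2\le\omega(5\eta)$. For small $\eta$ it follows that $\hat\pi\in\Pi_0$ and $\sup_s\|\hat\pi(s)-\pi(s)\|_{L^2}\le C\sqrt{\omega(5\eta)}$, with $C$ independent of $\eta$. The policy $\hat\pi$ sends every state into $C_2$ almost surely. Define $\hat\pi'$ from $\pi'$ in the same way.

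\textbf{Conclusion.} Lemma \ref{lem:targets} with $\eps=0$ gives $\gd(\hat\pi,\pi^\circ)=\gd(\pi^\circ,\hat\pi')=0$. By Lemma \ref{lem:elem}(iii),
\begin{equation}\label{eq:robust}
\gd(\pi,\pi')\le\gd(\pi,\hat\pi)+\gd(\hat\pi',\pi')\le C'\sqrt{\omega(5\eta)}.
\end{equation}
Let $\eta\to0$.
\end{proof}

\begin{remark}
The bound \eqref{eq:robust} only requires $|h(s')-g(s,a)|\le\eta$ almost surely. The distance is therefore small in every small bounded random perturbation of such an environment. Moreover, the only property of Otto's norm used above is \eqref{eq:poincare}. The Fisher--Rao norm $(\int u^2/p)^{1/2}$ satisfies it too, so Theorem \ref{th:collapse} also holds for Kakade's average-cost metric.
\end{remark}

\subsection{Noise that Masks the Action}

\begin{proposition}[Absence of Collapse]\label{prop:converse}
Assume that $\Tk(s,a,\cdot)\le K\,\Tk(s,a',\cdot)$ for all $s,a,a'$. Assume also that the kernel $P$ of the uniform policy satisfies Doeblin's condition: $P^k(s,\cdot)\ge\alpha\eta$ for all $s$, for some $k\ge1$, $\alpha>0$ and probability $\eta$. Then $\gd(\pi,\pi')=0$ implies that $\pi=\pi'$ almost everywhere for the invariant law of $P$.
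\end{proposition}

\begin{proof}
Every policy $\tilde\pi$ satisfies $P^{\tilde\pi}\ge K^{-1}P$. Hence $\mu_{\tilde\pi}\ge\alpha K^{-k-j}\,\eta P^j$ for all $j\ge0$. By Lemma \ref{lem:elem}(i), the set where $\pi\neq\pi'$ is negligible for every $\eta P^j$. Under Doeblin's condition these measures converge in total variation to the invariant law of $P$.
\end{proof}

For example, let $s=(x,y)\in\T^p\times\T^q$, let $\Aa$ be convex, and let
\[
x'=f_1(s)+Ba,\qquad y'=f_2(s,a)+\xi,
\]
where $f_1,f_2$ are smooth and $\xi$ has a continuous positive density on $\T^q$. Assume Doeblin's condition for the uniform policy. If the $i$-th row of $B$ is non-zero, (N) holds with $h$ a non-constant trigonometric polynomial in $x_i$. If $B=0$, Proposition \ref{prop:converse} applies. In this class, \emph{the distance vanishes identically if and only if the control acts in a direction that the noise does not reach.}

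\section{The Exact Distance under Discounting}\label{sec:discount}

The proof of Lemma \ref{lem:targets} passes through chains that mix slowly, and one may hope that uniform mixing restores the geometry. Discounting is the natural test. The discounted occupancy measure is the invariant law for the kernel $\gamma\Tk+(1-\gamma)\nu$, which satisfies Doeblin's condition in one step, uniformly over all policies. In this section $\gamma<1$.

\subsection{Curves of Particles}

A \textbf{particle curve} is a family $\varpi_t(s)=\sum_kw_k(s)\,\delta_{a_k(t,s)}$. Here $(w_k)$ is a finite smooth partition of unity on $\Ss$, and $a_k$ is a smooth $\Aa$-valued map defined for $t\in[0,1]$ and $s$ near the support of $w_k$. Its squared speed is $S(t,s)=\sum_kw_k(s)|\partial_ta_k(t,s)|^2$. The occupancy measure $\mu_{\varpi_t}$ is defined by the same series as before.

\begin{lemma}[Smoothing]\label{lem:particles}
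For every particle curve and all $\pi,\pi'\in\Pi$,
\[
\gd(\pi,\pi')\le\W_{\sup}(\pi,\varpi_0)+\Big(\int_0^1\!\!\int_\Ss S(t,s)\,\mu_{\varpi_t}(\mathrm ds)\dd t\Big)^{1/2}+\W_{\sup}(\varpi_1,\pi').
\]
\end{lemma}

\begin{proof}
Let $Y$ be an independent random vector with a smooth compactly supported density. If $\Aa$ is convex, we take this support in the interior of $\Aa$ and write $X^\delta=(1-\delta)X+\delta Y$. On the torus we write $X^\delta=X+\delta Y$. Set
\[
R_\delta\Law(X)=(1-\delta)\Law(X^\delta)+\delta\,\mathrm da .
\]
This is a smooth positive density, and $W_2(R_\delta p,p)\le C\sqrt\delta$ for every probability $p$. For $\pi\in\Pi$, the densities $R_\delta\pi(s)$ stay bounded as $\delta\to0$ and converge to $\pi(s)$ locally uniformly in the interior of $\Aa$, uniformly in $s$. They therefore converge in $L^2$, uniformly in $s$.

\textbf{Step 1: $\gd\le\W_{\sup}$ on $\Pi$.} Take a smooth partition of unity $(\chi_i)$ on $\Ss$ and points $s_i\in\operatorname{supp}\chi_i$. Let $X_t^i$ be the constant-speed minimizing segment joining an optimally coupled pair with laws $\pi(s_i)$ and $\pi'(s_i)$. By \eqref{eq:lagr}, the curve $\sum_i\chi_i(s)R_\delta\Law(X^i_t)$ has speed at most $\W_{\sup}(\pi,\pi')$ at every state. As $\delta$ and the mesh of the partition tend to zero, its endpoints converge to $\pi$ and $\pi'$ in $L^2$, uniformly in $s$. Lemma \ref{lem:elem}(iii) finishes this step.

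\textbf{Step 2: Passage to the limit.} The family $R_\delta\varpi_t$ is a curve in $\Pi$. By \eqref{eq:lagr}, its squared speed is at most the continuous function $S$. For continuous $\varphi$ on $\Ss$, the map $(s,a)\mapsto\int\varphi\dd\Tk(s,a,\cdot)$ is uniformly continuous, so $P^{R_\delta\varpi_t}\varphi\to P^{\varpi_t}\varphi$ uniformly. The same then holds for all powers of the kernels, and $\mu_{R_\delta\varpi_t}\to\mu_{\varpi_t}$ weakly. We conclude by the Cauchy--Schwarz inequality and dominated convergence in $t$, using Step 1 at the two endpoints.
\end{proof}

\subsection{Computation of the Distance}

\begin{theorem}[Exact Formula]\label{th:discount}
Assume (N) and $\gamma\in(0,1)$. For every initial law $\nu$ and all $\pi,\pi'\in\Pi$,
\[
\gd(\pi,\pi')=\sqrt{1-\gamma}\;\W_\nu(\pi,\pi').
\]
\end{theorem}

\begin{proof}
Every occupancy measure dominates $(1-\gamma)\nu$, so Lemma \ref{lem:elem}(i) gives the lower bound.

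For the upper bound, we arrange that at each time of the curve, nearly all transitions land on finitely many level sets of $h$. Each state then pauses at the instants when one of these level sets passes through it. Fix $\eps\in(0,1)$.

\textbf{Step 1: Finitely many segments.} There is $\eta>0$ with the following property. For every $\bar s\in\Ss$ there is a random constant-speed segment $(b_t)_{t\in[0,1]}$ in $\Aa$, taking finitely many values, such that:
\begin{enumerate}
\item[(a)] $|\dot b|\le\operatorname{diam}\Aa$, and $b$ stays at distance at least $\eta$ from the boundary of $\Aa$, if there is one;
\item[(b)] $\E|\dot b|^2\le W_2^2(\pi(\bar s),\pi'(\bar s))+\eps$, and the laws of $b_0,b_1$ are within $\eps$ of $\pi(\bar s),\pi'(\bar s)$ in $W_2$;
\item[(c)] $\Prob\big(|\nabla_ag(\bar s,b_t)|<2\eta\big)\le\eps$ for every $t$.
\end{enumerate}
Indeed, let $X_t$ be an optimal random segment from $\pi(\bar s)$ to $\pi'(\bar s)$. With the notation of Lemma \ref{lem:particles}, fix $\delta$, independent of $\bar s$, such that $|X_t^\delta-X_t|\le\eps/2$. The segment $X^\delta_t$ is no faster than $X_t$. Uniformly in $\bar s$ and $t$, it stays away from the boundary and has a bounded density. By \eqref{eq:dini} with $F=|\nabla_ag|$, for small $\eta$ it satisfies (a), and (c) with $3\eta$ in place of $2\eta$. It remains to round $X^\delta$ to a sufficiently fine finite net of its possible values.

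\textbf{Step 2: Synchronizing the observable.} Take a fine smooth partition of unity $(\chi_i)$ and points $s_i\in\operatorname{supp}\chi_i$. Apply Step 1 at each $s_i$, and list all the resulting segments as $b_k(t)$. If $b_k$ comes from $s_i$, let $w_k$ be $\chi_i$ times its probability, and put
\[
z_k(t)=g(s_i,b_k(t))+\alpha_kt .
\]
Let $I$ be the open set of times $t\in(0,1)$ at which the numbers $z_k(t)$ are pairwise distinct and all $\dot z_k(t)$ are non-zero. For fixed $t$, these conditions exclude finitely many hyperplanes of vectors $(\alpha_k)$. By Fubini's theorem, there are arbitrarily small $\alpha_k$ for which $I$ has full measure.

Let $\vartheta:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,2]$ and to $1$ on $[4,\infty)$. Let $\Phi^s_\tau$ be the local flow of the field $\nabla_ag(s,\cdot)/|\nabla_ag(s,\cdot)|^2$, which increases $g(s,\cdot)$ at unit rate. For $s$ near $\operatorname{supp}\chi_i$, define
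\[
\tau_k(t,s)=\vartheta\Big(\frac{|\nabla_ag(s_i,b_k(t))|^2}{\eta^2}\Big)\big(z_k(t)-g(s,b_k(t))\big),\qquad
a_k(t,s)=\Phi^s_{\tau_k(t,s)}(b_k(t)),
\]
with $a_k=b_k$ wherever the cutoff vanishes. We have $|\tau_k|+|\partial_t\tau_k|\le C_\eta(|s-s_i|+|\alpha_k|)$, where $C_\eta$ does not depend on the partition. Where the cutoff is non-zero, $|\nabla_ag(s,\cdot)|\ge\eta/2$ on a ball around $b_k(t)$ whose radius depends only on $\eta$ and $g$.

Thus, if the mesh and the $\alpha_k$ are small enough, $a_k$ is well defined and smooth, and $a_k(\cdot,s)$ is as close to $b_k$ in $C^1([0,1])$ as we wish. We fix them so that the particle curve $\varpi_t(s)=\sum_kw_k(s)\delta_{a_k(t,s)}$ satisfies
\begin{equation}\label{eq:S}
\W_{\sup}(\pi,\varpi_0)\le2\eps,\quad\W_{\sup}(\varpi_1,\pi')\le2\eps,\quad S(t,s)\le W_2^2(\pi(s),\pi'(s))+2\eps .
\end{equation}
Where the cutoff equals $1$, we have $g(s,a_k(t,s))=z_k(t)$. Let $Z_t=\{s:h(s)=z_k(t)\text{ for some }k\}$. Then (c) and (N) give
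\begin{equation}\label{eq:land}
P^{\varpi_t}(s,Z_t)\ge1-\eps\qquad\text{for all }t\text{ and }s.
\end{equation}

\textbf{Step 3: A clock for each state.} Take $\zeta\in C_c^\infty(I)$ with values in $[0,1]$ such that $I_1=\{\zeta=1\}$ has measure at least $1-\eps$. Take $\psi\in C_c^\infty((-1,1))$ with $\psi(0)=0$, $\psi'(0)=1$ and $|\psi'|\le1$. For $r>0$ define
\[
\Theta(t,s)=t+\zeta(t)\sum_k\frac{r}{\dot z_k(t)}\,\psi\Big(\frac{h(s)-z_k(t)}{r}\Big).
\]
Let $E_t=\{s:|h(s)-z_k(t)|\le r\text{ for some }k\}$. For small $r$, the numbers $z_k(t)$ are more than $2r$ apart on the support of $\zeta$. Direct differentiation then shows that, for small $r$:
\begin{itemize}
\item $\Theta$ takes values in $[0,1]$, equals $t$ near $t=0$ and $t=1$, and satisfies $|\partial_t\Theta|\le3$;
\item if $s\notin E_t$, then $\Theta=t$ and $\partial_t\Theta=1$;
\item if $t\in I_1$ and $s\in Z_t$, then $\Theta=t$ and $\partial_t\Theta=0$.
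\end{itemize}
For fixed $s$, each equation $z_k(t)=h(s)$ has finitely many solutions in the compact set $I_1$. By dominated convergence we can also require $\int_{I_1}\nu(E_t)\dd t\le\eps$.

\textbf{Step 4: Energy of the retimed curve.} The particle curve $\tilde\varpi_t(s)=\varpi_{\Theta(t,s)}(s)$ has the same endpoints as $\varpi$. Its squared speed $\tilde S=|\partial_t\Theta|^2S(\Theta,s)$ is at most $K=9((\operatorname{diam}\Aa)^2+2)$.

Fix $t\in I_1$. On $Z_t\cup E_t^c$ the policies $\tilde\varpi_t$ and $\varpi_t$ agree. So \eqref{eq:land} gives, by induction,
\[
\nu(P^{\tilde\varpi_t})^j(Z_t^c)\le\nu(E_t)+j\eps\qquad(j\ge1).
\]
Moreover, $\tilde S(t,\cdot)$ vanishes on $Z_t$ and equals $S(t,\cdot)$ outside $E_t$. Summing the series that defines the occupancy measure and using \eqref{eq:S}, we find
\[
\int\tilde S(t,s)\,\mu_{\tilde\varpi_t}(\mathrm ds)\le(1-\gamma)\W_\nu(\pi,\pi')^2+2\eps+K\nu(E_t)+\frac{K\eps}{1-\gamma}.
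\]
The times outside $I_1$ contribute at most $K\eps$ to the integral in $t$.

\textbf{Conclusion.} Lemma \ref{lem:particles} yields
\[
\gd(\pi,\pi')\le4\eps+\Big((1-\gamma)\W_\nu(\pi,\pi')^2+2\eps+2K\eps+\frac{K\eps}{1-\gamma}\Big)^{1/2}.
\]
Let $\eps\to0$.
\end{proof}

\begin{remark}
If the system starts from a fixed state, any two policies that agree at that one state are at distance zero, whatever their costs. Here the Wasserstein and Fisher--Rao geometries differ. By the policy gradient formula and the Cauchy--Schwarz inequality, the discounted objective is $\|c\|_\infty/(1-\gamma)$-Lipschitz for Kakade's metric.
\end{remark}

\begin{remark}
Theorems \ref{th:collapse} and \ref{th:discount} remain true if one admits the larger class of curves of \cite[Theorem 3.1]{dus}, which are measurable in $s$ and absolutely continuous in $t$. More curves can only lower the infimum, and Lemma \ref{lem:elem}(i) still holds for them.
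\end{remark}

\section{Small-Noise Analysis}\label{sec:noise}

We now let the noise act in every direction and measure how much distance it restores. In this section $\gamma=1$, $\Ss=\Aa=\T^n$, and
\[
s'=f(s)+a+\sigma\xi,
\]
with $f$ smooth. We write $\gd_\sigma$ for the distance. The density $\rho$ of $\xi$ is of one of two types, each with its own length scale $r=r(\sigma)$.
\begin{itemize}
\item \textbf{Bounded noise.} The density $\rho$ is bounded, continuous and positive on the open unit ball, and zero elsewhere. We set $r=\sigma$.
\item \textbf{Gaussian noise.} The vector $\xi$ is standard Gaussian. We set $r=\sigma\sqrt{\log(1/\sigma)}$.
\end{itemize}
Let $\rho_\sigma\le C\sigma^{-n}$ be the density of $\sigma\xi$ on $\T^n$. The substitution $a\mapsto a+f(s)$ preserves $\Pi$ and all speeds, so we assume $f=0$.

For $\pi\in\Pi$, let $\bar\mu$ be the stationary density at $\sigma=0$, so that $\bar\mu(a)=\int\pi(s,a)\bar\mu(s)\dd s$. It is smooth and lies between $c_0=\min\pi$ and $C_0=\max\pi$. Define
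\[
m(\pi)=\min\bar\mu,\qquad
\kappa(R)^2=\int_{\R^n}(R-|z|)_+^2\dd z=\frac{2\omega_nR^{n+2}}{(n+1)(n+2)} .
\]
If $\mu$ is invariant for a kernel $P$, then $\mu-\bar\mu=\mu(P-\pi)+(\mu-\bar\mu)\pi$, where $\pi$ is viewed as a kernel on $\T^n$. This kernel contracts measures of total mass zero by the factor $1-c_0$. Hence
\begin{equation}\label{eq:doeblin}
\|\mu-\bar\mu\|_{1}\le\frac1{c_0}\int\|P(s,\cdot)-\pi(s,\cdot)\|_{1}\,\mu(\mathrm ds),
\end{equation}
where $\|\cdot\|_1$ is the $L^1$ norm. Below, $o(1)$ refers to $\sigma\to0$, and constants do not depend on $\sigma$ or on the curves.

\subsection{The Cost of Building a Trap}

\begin{proposition}[Upper Bound]\label{prop:upper}
Let $R_+=2$ for bounded noise. For Gaussian noise, let $R_+$ be a sufficiently large constant depending only on $n$. Then for all $\pi,\pi'\in\Pi$,
\[
\limsup_{\sigma\to0}\,r^{-1-n/2}\,\gd_\sigma(\pi,\pi')\le\kappa(R_+)\big(\sqrt{m(\pi)}+\sqrt{m(\pi')}\big).
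\]
\end{proposition}

\begin{proof}
Fix $y\in\T^n$ and numbers $R>2R_1>2$. Let $Y$ have a smooth density supported in the unit ball, and put $\delta=\sigma^{n+2}$.

\textbf{Step 1: Emptying a ball.} Let $T_t$ move each point $a$ with $0<|a-y|<Rr$ radially at constant speed, so that it reaches the sphere of radius $Rr$ around $y$ at time $1$. All other points stay fixed. Let $\pi_t(s)$ be the law of $T_t(X)+\delta Y$, where $X$ has law $\pi(s)$. This is a smooth family in $\Pi_0$, bounded by $M=C\delta^{-n}$. By Lemma \ref{lem:elem}(iii), $\gd_\sigma(\pi,\pi_0)=O(\delta)$.

For constant $\beta\in(0,\sigma)$, by \eqref{eq:lagr}, the squared speed of $\pi_t^{[\beta]}$ at $s$ is at most
\[
\int(Rr-|a-y|)_+^2\,\pi(s,a)\dd a=\kappa(R)^2r^{n+2}\big(\pi(s,y)+o(1)\big).
\]
The map $T_t$ moves a mass $O(r^n)$. So the transition density of $\pi_t^{[\beta]}$ from $s$ is within $o(1)$ of $\pi(s,\cdot)$ in $L^1$, uniformly in $s,t,\beta$. By \eqref{eq:doeblin}, its invariant law is within $o(1)$ of $\bar\mu$. Integrating the squared speed and letting $\beta\to0$, we obtain
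\[
\gd_\sigma(\pi,\pi_1)\le\big(\kappa(R)\sqrt{\bar\mu(y)}+o(1)\big)\,r^{1+n/2}.
\]

\textbf{Step 2: Moving into the trap.} Let $\pi^y\in\Pi_0$ play $y+\delta Y$ at every state, and put $\eps=\Prob(\sigma|\xi|+\delta>R_1r)$. Except with probability $\eps$, the policies $\pi^y$ and $\pi_1$ send every state into the disjoint closed sets
\[
\{x:|x-y|\le R_1r\}\qquad\text{and}\qquad\{x:|x-y|\ge(R-R_1)r\}
\]
respectively. For bounded noise, $\eps=0$ when $\sigma$ is small. For Gaussian noise, $\E e^{|\xi|^2/4}=2^{n/2}$ gives $\eps\le2^{n/2}\sigma^{R_1^2/16}$ when $\sigma$ is small. In that case we fix $R_1=R_1(n)$ so large that $M(M\eps)^{1/6}=o(r^{1+n/2})$. In both cases, Lemma \ref{lem:targets} gives $\gd_\sigma(\pi_1,\pi^y)=o(r^{1+n/2})$. For fixed $y'\ne y$, it also gives $\gd_\sigma(\pi^y,\pi^{y'})=o(r^{1+n/2})$.

\textbf{Conclusion.} Apply the same construction to $\pi'$ at $y'$ and use the triangle inequality. Take the infimum over $y\ne y'$. For bounded noise, let $R\downarrow2$. For Gaussian noise, take $R=R_+=3R_1$.
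\end{proof}

\subsection{Rigidity of Shorter Curves}

We next show that a curve which cannot pay for a trap changes almost nothing. The difficulty is that the curve controls its own weight $\mu_{\pi_t}$. It could try to move each state at a moment when that state is rarely visited. We therefore work with the smallest weight that each state ever receives.

\begin{proposition}[Short Curves]\label{prop:lower}
Let $R_-=2$ for bounded noise and $R_-=1/4$ for Gaussian noise. Fix $\pi\in\Pi$ and $0<\ell<\kappa(R_-)\sqrt{m(\pi)}$. Along a sequence $\sigma\to0$, let $(\pi_t)$ be curves, depending on $\sigma$, that start at $\pi$ and have length at most $\ell\,r^{1+n/2}$. Then
\[
\sup_t\|\mu_{\pi_t}-\bar\mu\|_1\to0\qquad\text{and}\qquad\int_{\T^n}W_2(\pi_1(s),\pi(s))\dd s\to0 .
\]
\end{proposition}

\begin{proof}
Write $P_t(s,x)$ for the transition density of $\pi_t$ and $\mu_t(x)$ for its stationary density. Both are jointly continuous, the second because $\mu_t=\mu_tP_t$ and $\mu_t$ is weakly continuous in $t$. Put
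\[
\underline\mu(x)=\min_t\mu_t(x),\qquad\Delta=\int(\bar\mu-\underline\mu)_+\dd x .
\]
Fix $\delta>0$ so small that $m'=m(\pi)-C_0\delta$ satisfies
\begin{equation}\label{eq:budget}
\ell^2<m'\kappa(R_-)^2 .
\end{equation}
The value of $\Delta$ for the curve restricted to $[0,u]$ is continuous in $u$. At $u=0$ it is $o(1)$, by \eqref{eq:doeblin}. We stop the curve when this value first reaches $\delta$, if it does, and reparametrize. We will prove the conclusions for the stopped curves, together with $\Delta\to0$. The latter shows that no stopping occurs for small $\sigma$. So we assume from now on that $\Delta\le\delta$.

\textbf{Step 1: Particle trajectories.} The velocity field of the curve is $\nabla_a\varphi_t$, where $\operatorname{div}_a(\pi_t\nabla_a\varphi_t)=-\partial_t\pi_t$. By elliptic regularity on the torus, it is smooth on each piece of the curve. Its flow $X_t(s,\cdot)$ pushes $\pi(s)$ forward to $\pi_t(s)$. Define
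\[
\Lambda(s,a)=\int_0^1|\partial_tX_t(s,a)|\dd t,\qquad D(s)^2=\int\Lambda(s,a)^2\,\pi(s,a)\dd a .
\]
Then $W_2(\pi_t(s),\pi(s))\le D(s)$. Introduce the measure
\[
q(\mathrm ds,\mathrm da)=\min(\underline\mu(s),\bar\mu(s))\,\pi(s,a)\dd s\dd a .
\]
Since $\Delta\le\delta$, its marginal in $a$ has density at least $m'$. Minkowski's inequality gives
\begin{equation}\label{eq:energy}
\int\Lambda^2\dd q\le\int D^2\underline\mu\dd s\le\ell^2r^{n+2}.
\end{equation}
Stationarity gives, for all $t$ and $x$,
\begin{equation}\label{eq:inflow}
\mu_t(x)\ge\int\rho_\sigma(x-X_t)\dd q .
\end{equation}
We single out two sets of states,
\[
F=\{D>\sigma^{1+1/30}\},\qquad G=\{D>\sigma^{1/4}\}\subset F .
\]
Steps 2 to 4 prove that, for some $\theta>0$ and all small $\sigma$,
\begin{equation}\label{eq:goals}
|F|\le\sigma^{n-1/10}\qquad\text{and}\qquad\sup_y\int_G\rho_\sigma(x-y)\dd x\le1-\theta .
\end{equation}
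The second bound says that the states where the policy has been substantially rewritten cannot hold a trap.

\textbf{Step 2: Proof of \eqref{eq:goals} for Gaussian noise.} Fix $t$ and $x$. If $|X_t(s,a)-x|>r/4$, then $\Lambda(s,a)\ge(r/4-|a-x|)_+$. Therefore
\[
\ell^2r^{n+2}\ge m'\kappa(1/4)^2r^{n+2}-(r/4)^2\,q\{|X_t-x|\le r/4\}.
\]
By \eqref{eq:budget}, $q\{|X_t-x|\le r/4\}\ge cr^n$. On the ball of radius $r/4$ we have $\rho_\sigma\ge c\,\sigma^{-n+1/32}$, so \eqref{eq:inflow} gives $\underline\mu\ge c\,r^n\sigma^{-n+1/32}$ everywhere. By \eqref{eq:energy}, for small $\sigma$,
\[
\int D^2\dd s\le Cr^2\sigma^{n-1/32}\le\sigma^{n+2-1/30}.
\]
Markov's inequality gives $|F|\le\sigma^{n-1/10}$ and $|G|\le\sigma^{n+1}$. Since $\rho_\sigma\le C\sigma^{-n}$, both bounds follow.

\textbf{Step 3: The size of $F$ for bounded noise.} Let $V=\omega_n(\sigma/4)^n$. For each $x$, the set $\{|a-x|\le\sigma/4\}$ has $q$-mass at least $m'V$. Suppose that its part where $\Lambda\le\sigma/4$ has mass at least $m'V/2$. These particles stay within $\sigma/2$ of $x$, so \eqref{eq:inflow} gives
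\[
\underline\mu(x)\ge c_1:=\tfrac12m'\omega_n4^{-n}\min_{|z|\le1/2}\rho(z)>0 .
\]
Hence every $x$ in $N=\{\underline\mu<c_1\}$ satisfies $q\{|a-x|\le\sigma/4,\ \Lambda>\sigma/4\}\ge m'V/2$. Integrating over $x\in N$ and using \eqref{eq:energy},
\[
\tfrac12m'|N|\le q\{\Lambda>\sigma/4\}\le16\ell^2\sigma^n .
\]
By \eqref{eq:energy} again, $|F\setminus N|\le c_1^{-1}\ell^2\sigma^{n-1/15}$. This proves the first bound in \eqref{eq:goals}.

\textbf{Step 4: No trap for bounded noise.} Suppose that $\int_G\rho_\sigma(x-y)\dd x\to1$ along a subsequence, for some points $y=y_\sigma$. Let $H=\{\underline\mu<\sigma\}$ be the set of states that are almost unvisited at some time. By \eqref{eq:energy}, $|G\setminus H|\le\ell^2\sigma^{n+1/2}$. Consequently $\int_H\rho_\sigma(x-y)\dd x\to1$.

Fix $\eta\in(0,1/2)$. Every ball of radius $\eta\sigma/2$ centered in $\overline B(y,\sigma)$ has mass at least $c_\eta>0$ for the density $\rho_\sigma(\cdot-y)$. So it meets $H$ when $\sigma$ is small. We can therefore choose points $x_i\in H$, whose number is bounded in terms of $\eta$ and $n$, such that each point of $\overline B(y,\sigma)$ is within $\eta\sigma$ of some $x_i$. Choose times $t_i$ with $\mu_{t_i}(x_i)<\sigma$. Since $\rho$ is bounded below on the ball of radius $1-\eta$, \eqref{eq:inflow} shows that the set
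\[
E=\bigcup_i\big\{(s,a):|X_{t_i}(s,a)-x_i|\le(1-\eta)\sigma\big\}
\]
satisfies $q(E)\le C_\eta\sigma^{n+1}$. We claim that
\begin{equation}\label{eq:midpoint}
|a-y|+\Lambda(s,a)>(2-4\eta)\sigma\qquad\text{for all }(s,a)\notin E .
\end{equation}
Suppose that this inequality fails at some $(s,a)$. Follow a shortest segment from $y$ to $a$, and then the trajectory $X_t(s,a)$. Let $x$ be the midpoint of this path in arc length. The whole path lies within $(1-2\eta)\sigma$ of $x$. In particular $x\in\overline B(y,\sigma)$, so some $x_i$ is within $\eta\sigma$ of $x$. Then $|X_{t_i}(s,a)-x_i|\le(1-\eta)\sigma$, and $(s,a)\in E$. This proves \eqref{eq:midpoint}.

Combining \eqref{eq:energy} and \eqref{eq:midpoint}, we get
\[
\ell^2\sigma^{n+2}\ge\int_{E^c}\big((2-4\eta)\sigma-|a-y|\big)_+^2\dd q\ge m'\kappa(2-4\eta)^2\sigma^{n+2}-4C_\eta\sigma^{n+3}.
\]
Letting $\sigma\to0$ and then $\eta\to0$ contradicts \eqref{eq:budget}. This completes the proof of \eqref{eq:goals}.

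\textbf{Step 5: The chain rarely visits $F$.} Put $\phi(y)=\int_F\rho_\sigma(x-y)\dd x\le1$, so that
\[
P_t(s,F)=\int\phi(X_t(s,a))\,\pi(s,a)\dd a .
\]
Fix $\eta>0$, choose $K$ with $\Prob(|\xi|\ge K)\le\eta$, and let $U=\{\phi>2\eta\}$. Every $y\in U$ satisfies $|F\cap B(y,K\sigma)|\ge c\eta\sigma^n$. By \eqref{eq:goals}, a maximal $2K\sigma$-separated subset of $U$ has at most $C_\eta\sigma^{-1/10}$ points. So the $\sigma^{1/8}$-neighborhood of $U$ has volume at most $C_\eta\sigma^{n/8-1/10}=o(1)$.

If $s\notin G$, the set $\{a:\Lambda(s,a)>\sigma^{1/8}\}$ has $\pi(s)$-measure at most $\sigma^{1/4}$. Hence $P_t(s,F)\le2\eta+o(1)$. As $\eta$ is arbitrary,
\[
\eps_\sigma:=\sup_t\sup_{s\notin G}P_t(s,F)\longrightarrow0 .
\]
By \eqref{eq:goals}, $P_t(s,G)\le1-\theta$ for every $s$. Since $G\subset F$, stationarity gives $\mu_t(G)\le(1-\theta)\mu_t(G)+\eps_\sigma$ and $\mu_t(F)\le\mu_t(G)+\eps_\sigma$. We conclude that $\sup_t\mu_t(F)\to0$.

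\textbf{Step 6: A minorant independent of time.} Let $\tau=\sigma^{1/60}$ and $\rho^\tau(x)=\inf_{|z|\le\tau}\rho(x+z)$. Since $\rho$ is continuous almost everywhere, $\int\rho^\tau\to1$. Let $\rho^\tau_\sigma$ be the periodization of $\sigma^{-n}\rho^\tau(\cdot/\sigma)$, and define
\[
\underline P(s,x)=\int\mathbf 1_{\{\Lambda(s,a)\le\tau\sigma\}}\,\rho_\sigma^\tau(x-a)\,\pi(s,a)\dd a .
\]
Then $\underline P\le C_0$, and $\underline P\le P_t$ for every $t$. For $s\notin F$, Markov's inequality shows that $\underline P(s,\cdot)$ has mass at least $(1-\sigma^{1/30})\int\rho^\tau=1-o(1)$. Also $P_0(s,\cdot)=\pi(s,\cdot)*\rho_\sigma$ converges uniformly to $\pi(s,\cdot)$. Therefore, uniformly in $t$ and in $s\notin F$,
\[
\|\underline P(s,\cdot)-\pi(s,\cdot)\|_1\to0,\qquad\|P_t(s,\cdot)-\pi(s,\cdot)\|_1\to0 .
\]

\textbf{Conclusion.} The second limit, Step 5 and \eqref{eq:doeblin} give $\sup_t\|\mu_t-\bar\mu\|_1\to0$. The first limit and $|F|\to0$ give $\|\bar\mu\underline P-\bar\mu\|_1\to0$. For all $t$ and $x$,
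\[
\mu_t(x)\ge(\mu_t\underline P)(x)\ge(\bar\mu\underline P)(x)-C_0\sup_u\|\mu_u-\bar\mu\|_1 .
\]
The right-hand side does not depend on $t$, so it bounds $\underline\mu(x)$ from below. Hence $\Delta\to0$, as required. Finally, $W_2(\pi_1(s),\pi(s))\le D(s)\le\sigma$ outside $F$, and $|F|\to0$.
\end{proof}

\subsection{The Limiting Distance}

\begin{theorem}[Small-Noise Limit]\label{th:noise}
Let $\pi,\pi'\in\Pi$ be distinct, and put $\Sigma=\sqrt{m(\pi)}+\sqrt{m(\pi')}$. For bounded noise,
\[
\lim_{\sigma\to0}\frac{\gd_\sigma(\pi,\pi')}{\sigma^{1+n/2}}=\kappa_n\,\Sigma,\qquad\kappa_n=\Big(\frac{2^{n+3}\omega_n}{(n+1)(n+2)}\Big)^{1/2}.
\]
For Gaussian noise, there are constants $0<c_n\le C_n$, depending only on $n$, such that
\[
c_n\Sigma\le\liminf_{\sigma\to0}\frac{\gd_\sigma(\pi,\pi')}{(\sigma^2\log(1/\sigma))^{(n+2)/4}}\le\limsup_{\sigma\to0}\frac{\gd_\sigma(\pi,\pi')}{(\sigma^2\log(1/\sigma))^{(n+2)/4}}\le C_n\Sigma .
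\]
\end{theorem}

\begin{proof}
We have $\kappa_n=\kappa(2)$, and we take $c_n=\kappa(1/4)$ and $C_n=\kappa(R_+)$. The upper bounds are Proposition \ref{prop:upper}.

For the lower bounds, fix positive numbers $\ell<\kappa(R_-)\sqrt{m(\pi)}$ and $\ell'<\kappa(R_-)\sqrt{m(\pi')}$. Suppose that $\gd_\sigma(\pi,\pi')<(\ell+\ell')r^{1+n/2}$ along a sequence $\sigma\to0$. Cut a curve realizing this bound at a policy $\tilde\pi$, so that the two pieces have lengths at most $\ell r^{1+n/2}$ and $\ell'r^{1+n/2}$. Proposition \ref{prop:lower}, applied from each end, gives
\[
\int W_2(\pi(s),\pi'(s))\dd s\le\int W_2(\pi(s),\tilde\pi(s))\dd s+\int W_2(\tilde\pi(s),\pi'(s))\dd s\longrightarrow0 .
\]
By continuity $\pi=\pi'$, a contradiction.
\end{proof}

\begin{remark}
The constant $\kappa_n$ does not depend on the profile of the bounded noise. The radius $2\sigma$ in Proposition \ref{prop:upper} has a simple meaning. A trap must contain a ball of radius $\sigma$, and while it is being built all actions must keep a further distance $\sigma$ from it. Inequality \eqref{eq:midpoint} shows that nothing is gained by building the trap piece by piece.
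\end{remark}

\section{Gradient Flows and Geodesic Convexity}\label{sec:conseq}

\subsection{Geodesics and Proximal Steps}

\begin{corollary}
Assume (N).
\begin{enumerate}
\item If $\gamma=1$, no curve of positive length is minimizing. Every pseudo-distance on $\Pi$ that is bounded by the lengths of curves is zero. For every step size $\tau>0$, the proximal problem $\inf_{\pi'}\{J(\pi')+\gd(\pi,\pi')^2/(2\tau)\}$ is the original problem $\inf J$.
\item If $\gamma\in(0,1)$ and $\nu P^\pi$ has full support for every $\pi\in\Pi$, no non-constant curve is minimizing.
\end{enumerate}
\end{corollary}

\begin{proof}
The first item follows directly from Theorem \ref{th:collapse}. For the second, note that $\mu_{\pi_t}\ge(1-\gamma)(\nu+\gamma\nu P^{\pi_t})$, and that a non-constant curve has positive speed on a non-empty open set of pairs $(t,s)$. Its length thus strictly exceeds the length computed with the weight $(1-\gamma)\nu$. By the proof of Lemma \ref{lem:elem}(i) and by Theorem \ref{th:discount}, the latter is at least $\gd(\pi_0,\pi_1)$.
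\end{proof}

In particular, under (N), a smooth positive solution of the geodesic equations of \cite[Theorem 4.1]{dus} with non-zero speed is not minimizing on any time interval.

\begin{remark}[The Flow Determines the Metric]
The collapse cannot be avoided by changing the metric while keeping the gradient $\nabla_aQ^\pi$. Fix $\pi$ and a smooth potential $\varphi$ satisfying the zero-flux condition. Take the cost $c(s,a)=\varphi(s,a)-\int\varphi(s,\cdot)\dd\pi(s)$. Its mean under $\pi(s)$ is zero at every state, so the value function vanishes and $\nabla_aQ^\pi=\nabla_a\varphi$. The derivative of $J$ along this field is $\iint|\nabla_a\varphi|^2\dd\pi\dd\mu_\pi$. In any Riemannian metric, the derivative of $J$ along its gradient is the squared norm of that gradient. So a metric whose gradient is $\nabla_aQ^\pi$ for every smooth cost agrees with \eqref{eq:metric} on all such fields.
\end{remark}

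\subsection{The Modulus of Convexity}

In \cite{dus}, geodesic convexity is obtained for convex costs when the transitions do not depend on the action. We show that it fails for every non-trivial cost when the action dominates the noise. We use a weak form of convexity, which is implied by the usual one and does not require minimizing geodesics to exist.

\begin{definition}
The objective is \textbf{$\lambda$-convex} if, for all $\pi,\pi'\in\Pi$, $t\in(0,1)$ and $\eps>0$, there is $\tilde\pi\in\Pi$ with $\gd(\pi,\tilde\pi)\le t\,\gd(\pi,\pi')+\eps$, $\gd(\tilde\pi,\pi')\le(1-t)\gd(\pi,\pi')+\eps$ and
\[
J(\tilde\pi)\le(1-t)J(\pi)+tJ(\pi')-\tfrac\lambda2\,t(1-t)\,\gd(\pi,\pi')^2+\eps .
\]
\end{definition}

\begin{corollary}[Failure of Geodesic Convexity]
In the setting of Section \ref{sec:noise}, let $J_\sigma$ be the objective for a continuous cost, and assume that $J_0$ is not constant on $\Pi$. There is $c_*>0$ such that, for all small $\sigma$, if $J_\sigma$ is $\lambda$-convex then
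\[
\lambda\le-c_*\,r(\sigma)^{-n-2}.
\]
\end{corollary}

\begin{proof}
Choose $\pi,\pi'$ with $\Gamma=J_0(\pi)-J_0(\pi')>0$, and let $\ell$ be admissible for $\pi$ in Proposition \ref{prop:lower}. By Proposition \ref{prop:upper}, $\gd_\sigma(\pi,\pi')\le Cr^{1+n/2}$ for small $\sigma$. Fix $t\in(0,1)$ with $tC<\ell$, and take $\eps=o(r^{1+n/2})$.

The policy $\tilde\pi$ of the definition is then joined to $\pi$ by a curve of length at most $\ell r^{1+n/2}$. Proposition \ref{prop:lower} and the uniform continuity of the cost give $J_\sigma(\tilde\pi)=J_0(\pi)+o(1)$. By \eqref{eq:doeblin}, $J_\sigma\to J_0$ at $\pi$ and at $\pi'$. The convexity inequality becomes
\[
\tfrac\lambda2(1-t)\,\gd_\sigma(\pi,\pi')^2\le-\Gamma+o(1).
\]
Hence $\lambda\le-\Gamma C^{-2}r^{-n-2}$ for small $\sigma$.
\end{proof}

\end{document}
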